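# DUALITY GAPS AS MINIMAX GAPS: DOUBLE DUALITY IN BANACH LATTICES

Claude

*Autonomous unpublished manuscript*

**Rockafellar showed that a convex program with nonnegativity constraints, together with a splitting of its variables into two groups, generates a quartet: two dual programs and two dual minimax problems. If one of the four has a stable solution, all do, and their values agree. We prove a theorem that needs no stability, feasibility or interiority assumption. For every closed proper convex function on a reflexive Banach lattice, there is a splitting for which one minimax problem has the values of the two programs as its lower and upper values, and has only stable solutions. Hence stable solutions exist if and only if the problems of all the quartets have solutions. In finite dimensions no splitting can be omitted from this criterion. A version of the assertion about values, with the convex program relaxed to the bidual, holds exactly in the Banach lattices with order continuous norm.**

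Let $F$ be a closed proper convex function of $z=(x,v)$. Conjugation in all the variables gives, after a change of sign, a concave function $G$ of $w=(u,y)$. Conjugation in $v$ alone, or in $x$ alone, gives saddle-functions $K$ and $J$. Rockafellar [11] studied the following problems in $R^N$:

(I) minimize $F(x,v)$ over $x\ge0$, $v\ge0$;

(II) maximize $G(u,y)$ over $u\ge0$, $y\ge0$;

(III) find a saddle-point of $K(x,y)$ over $x\ge0$, $y\ge0$;

(IV) find a saddle-point of $J(u,v)$ over $u\ge0$, $v\ge0$.

His double duality theorem [11, Theorem 3] says that a stable solution of one problem produces stable solutions of all four, with a common value. It is silent when stability fails, in particular when there is a duality gap. He also pointed out that other splittings of $z$ leave (I) and (II) unchanged but alter (III) and (IV).

We show that this freedom can replace the stability hypothesis. Let $F$ be defined on a reflexive Banach lattice, such as $R^N$ or $L^r$ with $1<r<\infty$. Then there is a splitting, depending on $F$, for which

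$$\sup_{y\ge0}\inf_{x\ge0}K(x,y)=\sup(\mathrm{II}),\qquad \inf_{x\ge0}\sup_{y\ge0}K(x,y)=\inf(\mathrm I),$$

and for which every solution of (III) is stable (Theorem 2). The two values may be unequal or infinite. For this splitting, any solution of (III) yields the whole conclusion of the double duality theorem. Stability thus becomes a matter of existence alone: stable solutions exist exactly when all the problems, for all splittings, have solutions (Theorem 3).

For example, let $F(z_1,z_2)=-\min\{1,\sqrt{-z_1z_2}\}$ for $z_1\le0\le z_2$, and $F=+\infty$ elsewhere. Here $\inf(\mathrm I)=0$ and $\sup(\mathrm{II})=-1$. Conjugating $F$ in $z_2$ gives a problem with a saddle-point, which conceals the gap. Conjugating in $z_1$ gives a problem with lower value $-1$ and upper value $0$.

The last section examines the hypotheses. In $R^N$, any prescribed splitting can be the only one whose problem has no solution (Theorem 4). The assertion about values extends to lattices with order continuous norm, such as $L^1$, if the upper value is only required to be at least that of the bidual relaxation of (I). It extends in this form to no other Banach lattice (Theorems 1 and 5), and the relaxation cannot in general be avoided (Theorem 6).

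The closest continuations of [11] known to us are McLinden's work on stable solutions of dual minimax problems [6] and on partial conjugacy [7], and the infinite-dimensional theory in [13]. In the last of these, the values of (I) and (II) are the upper and lower values of the Lagrangian $F(z)-\langle z,w\rangle$. That Lagrangian carries every variable together with its dual, and leaves $z$ unconstrained. Problem (III) retains only one variable from each dual pair and constrains both players, so the corresponding identity can fail, as the example shows.

Other work gives conditions for the gap to vanish, through generalized interiors [2] or through closedness conditions that characterize a zero gap under all linear perturbations [1]. For semidefinite pairs of singularity degree one, a finite gap is filled by limits of perturbed values [14]. Our results impose no such conditions on $F$ and do not perturb it. We have not found Theorem 2, or the resulting criterion for stability, in the literature, even for $R^N$.

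## 2. Splittings and saddle-functions.

Throughout, $E$ is a real Banach lattice with dual $E^*$. A *splitting* is a band projection on $E$, that is, a linear projection $P$ with $0\le Pz\le z$ for all $z\ge0$. We write $Q=\mathrm{id}-P$. In $R^N$, a splitting is the projection onto a set of coordinates. In $L^r[0,1]$, it is multiplication by the indicator of a measurable set. The adjoints $P^*$ and $Q^*$ are splittings of $E^*$.

Given $P$, the letters $x,v,u,y$ range over $QE$, $PE$, $Q^*E^*$, $P^*E^*$, respectively. Thus

$$\langle x+v,u+y\rangle=\langle x,u\rangle+\langle v,y\rangle .$$

The norm of $E$ is *order continuous* if every net decreasing to $0$ tends to $0$ in norm. Reflexive Banach lattices have this property. We use the following standard facts [8, §2.4].

(A) If the norm is order continuous, every order bounded increasing sequence converges in norm, and every closed ideal is the range of a splitting.

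(B) If the norm is not order continuous, there is an order bounded sequence of pairwise disjoint positive vectors of norm one.

We also use the *sandwich theorem*, a form of the Hahn–Banach theorem: if a proper convex function majorizes a finite continuous concave function, then some continuous affine function lies between them.

The letter $F$ always denotes a closed (lower semicontinuous) proper convex function on $E$. Its skew-conjugate $G$ is the proper concave function given by the first of the reciprocal formulas

$$G(w)=\inf_z\{F(z)-\langle z,w\rangle\},\qquad F(z)=\sup_w\{G(w)+\langle z,w\rangle\}. \tag{2.1}$$

We write $\operatorname{dom}F$ and $\operatorname{dom}G$ for the sets where these functions are finite. For $z\in E^{**}$, the second formula defines the biconjugate $F^{**}(z)$. Put

$$\overline K(x,y)=\inf_v\{F(x+v)-\langle v,y\rangle\},\qquad \underline K(x,y)=\sup_u\{G(u+y)+\langle x,u\rangle\}.$$

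Both functions are convex in $x$ and concave in $y$, and $\underline K\le\overline K$. A *saddle-function of $P$* is any convex-concave $K$ lying between them. In $R^N$, these functions make up the equivalence class attached to $F$ in [11]. Each of them satisfies

$$G(u+y)+\langle x,u\rangle\le K(x,y)\le F(x+v)-\langle v,y\rangle . \tag{2.2}$$

A *solution* of (III) is a pair $\bar x\ge0$, $\bar y\ge0$ such that $K(\bar x,\bar y)$ is finite and

$$K(\bar x,y)\le K(\bar x,\bar y)\le K(x,\bar y)\qquad\text{for all }x\ge0,\ y\ge0.$$

The other three problems are special cases of (III). For $P=0$ we have $K=F$, and (III) is (I). For $P=\mathrm{id}$ we have $K=G$, and (III) is (II). Finally, $J$ is a saddle-function of $Q$ with its arguments written in reverse order, so (IV) for $P$ is (III) for $Q$. A statement about (III) for all splittings therefore covers every member of every quartet.

We use the following values in $[-\infty,+\infty]$:

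$$p=\inf_{z\ge0}F(z),\qquad d=\sup_{w\ge0}G(w),\qquad p^{**}=\inf\{F^{**}(z): z\in E^{**},\ z\ge0\},$$

$$\alpha(K)=\sup_{y\ge0}\inf_{x\ge0}K(x,y),\qquad \beta(K)=\inf_{x\ge0}\sup_{y\ge0}K(x,y).$$

By (2.1) and (2.2),

$$d\le\alpha(K)\le\beta(K)\le p,\qquad d\le p^{**}\le p. \tag{2.3}$$

If (III) has a solution, then $\alpha(K)=\beta(K)$. If $E$ is reflexive, then $p^{**}=p$. For bidual relaxation in nonreflexive spaces, see [4].

## 3. Stable solutions.

This section carries the characterization of stability in [11, Theorem 4] over to Banach lattices. The arguments are Rockafellar's, apart from an automatic continuity step of the kind used for positive linear functionals.

Let $f$ be an extended-real-valued convex function on a Banach lattice $Z$. Suppose its infimum over the positive cone is finite and attained at $\bar x$. With $f'$ denoting the directional derivative, put

$$M=\{\lambda(x-\bar x):\lambda\ge0,\ x\ge0\},\qquad h(e)=\inf_{m\in M}f'(\bar x;e+m).$$

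As in [11], the infimum is attained *stably* if $h$ never takes the value $-\infty$. A solution $(\bar x,\bar y)$ of (III) is *stable* if $K(\cdot,\bar y)$ and $-K(\bar x,\cdot)$ attain their infima stably at $\bar x$ and $\bar y$.

**LEMMA 1.** *Let $f$ be convex on $Z$ and finite at $\bar x\ge0$. Its infimum over the positive cone is attained stably at $\bar x$ if and only if some $\bar u\ge0$ in $Z^*$ satisfies*

$$\langle\bar x,\bar u\rangle=0,\qquad f(x)\ge f(\bar x)+\langle x,\bar u\rangle\quad\text{for all }x\in Z.$$

*Proof.* If $\bar u$ exists, then $\bar x$ is a minimizer, $f'(\bar x;\cdot)\ge\langle\cdot,\bar u\rangle$, and $\bar u$ is nonnegative on $M$. Hence $h(e)\ge\langle e,\bar u\rangle>-\infty$.

Conversely, suppose the infimum is attained stably. Since $M$ is a convex cone containing the positive cone, $h$ is sublinear and order preserving, with $h(0)=0$.

Moreover, $h$ is bounded below on the unit ball. Otherwise there would be $e_n$ with $\|e_n\|\le1$ and $h(e_n)\le-4^n$. The vector $e=-\sum2^{-n}|e_n|$ would satisfy $e\le2^{-n}e_n$, giving $h(e)\le-2^n$ for every $n$.

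Thus $h\ge-C\|\cdot\|$ for some $C$, and the sandwich theorem supplies $\bar u\in Z^*$ with $\langle\cdot,\bar u\rangle\le h$. For $m\in M$ we have $h(-m)\le0$, so $\langle m,\bar u\rangle\ge0$. Since $M$ contains the positive cone and $-\bar x$, it follows that $\bar u\ge0$ and $\langle\bar x,\bar u\rangle=0$. Finally,

$$\langle x-\bar x,\bar u\rangle\le f'(\bar x;x-\bar x)\le f(x)-f(\bar x).\qquad\square$$

Call $(\bar z,\bar w)\in E\times E^*$ a *Kuhn–Tucker pair* if $\bar z\ge0$, $\bar w\ge0$ and $F(\bar z)=G(\bar w)$. The common value is then finite and equals both $p$ and $d$.

**LEMMA 2.** *Let $E$ be reflexive, and let $K$ be a saddle-function of any splitting. Then $(\bar x,\bar y)$ is a stable solution of (III) if and only if $(\bar x+\bar v,\bar u+\bar y)$ is a Kuhn–Tucker pair for some $\bar u,\bar v$.*

*Proof.* Suppose such a pair exists, with value $\kappa$. By (2.2),

$$K(x,\bar y)\ge\kappa+\langle x,\bar u\rangle,\qquad K(\bar x,y)\le\kappa-\langle\bar v,y\rangle\qquad\text{for all }x,y. \tag{3.1}$$

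At $(\bar x,\bar y)$, these inequalities force $\langle\bar x,\bar u\rangle=\langle\bar v,\bar y\rangle=0$ and $K(\bar x,\bar y)=\kappa$. Lemma 1 shows that $(\bar x,\bar y)$ is a stable solution.

Conversely, let $(\bar x,\bar y)$ be a stable solution with value $\kappa$. The duals of $QE$ and $P^*E^*$ are $Q^*E^*$ and $PE$. Lemma 1 therefore gives $\bar u\ge0$ and $\bar v\ge0$ satisfying (3.1). We may replace $K$ by $\overline K$ in the first inequality and by $\underline K$ in the second. Then (2.1) yields

$$G(\bar u+\bar y)\ge\kappa\ge F(\bar x+\bar v),$$

and equality holds because $d\le p$. $\square$

## 4. Choice of a splitting.

The positive cone of $E$ may have empty interior, so Slater's condition is not available. The next lemma provides a substitute: for a given function, it is enough to dominate one suitable vector.

**LEMMA 3.** *Let $f$ be a proper convex function on a Banach lattice $Z$, and let*

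$$\delta=\sup_{w\in Z^*,\ w\ge0}\ \inf_z\{f(z)-\langle z,w\rangle\}.$$

*There is an $a\ge0$ in $Z$, with $\|a\|\le1$, having the following property. If $Q$ is a splitting of $Z$ and $Qz'\ge Qa$ for some $z'\in\operatorname{dom}f$, then*

$$\inf\{f(z)-\langle z,\eta\rangle: Qz\ge0\}\le\delta\qquad\text{for every }\eta\ge0\text{ in }Z^*. \tag{4.1}$$

*Proof.* We may assume $\delta<+\infty$. Choose real numbers $c_n>\delta$, $n\ge1$, decreasing to $\delta$. We claim that for each $n$ there is a $z_n$ with

$$f(z_n)+4^n\|z_n^-\|<c_n. \tag{4.2}$$

If not, the sandwich theorem gives $c\in R$ and $w\in Z^*$ such that

$$c_n-4^n\|z^-\|\le c+\langle z,w\rangle\le f(z)\qquad\text{for all }z.$$

The first inequality, restricted to $z\ge0$, gives $c\ge c_n$ and $w\ge0$. The second then gives $\delta\ge c\ge c_n$, a contradiction.

Put $s_n=2^n\|z_n^-\|$ and

$$a=\sum_{n:\,s_n>0}z_n^-/s_n .$$

The $n$th term has norm $2^{-n}$, so the series converges and $\|a\|\le1$. Also $z_n^-\le s_na$ for every $n$.

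Now let $Q$, $z'$ and $\eta$ be as in the statement. The point

$$\zeta_n=\frac{z_n+s_nz'}{1+s_n}$$

satisfies $Q\zeta_n\ge0$, because $Q(z_n+s_nz')\ge Q(s_na-z_n^-)\ge0$. Write $L=f-\langle\cdot,\eta\rangle$. Since $\eta\ge0$, (4.2) implies

$$L(z_n)\le f(z_n)+\|\eta\|\,\|z_n^-\|\le c_n+s_n(2^{-n}\|\eta\|-2^n).$$

By convexity,

$$L(\zeta_n)\le\frac{c_n+s_n\big(L(z')+2^{-n}\|\eta\|-2^n\big)}{1+s_n}\le\max\{c_n,\ L(z')+2^{-n}\|\eta\|-2^n\}.$$

The right side tends to $\delta$, which proves (4.1). $\square$

We shall apply Lemma 3 to both $F$ and $-G$. The two vectors obtained must then be dominated on complementary bands, and the next lemma says that this is always possible.

In $L^2$ the lemma follows at once from Moreau's decomposition [9] of $a+b$ as $z+w$ with $w\in\partial F(z)$. The general proof uses Ekeland's iteration [5] with an asymmetric distance, as in [3, 10]. We choose the distance so that reducing the negative part of a vector costs nothing. This produces an exact sign condition on the subgradient.

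**LEMMA 4.** *Let $E$ have order continuous norm. For any $a\in E$ and $b\in E^*$, there are $z\in\operatorname{dom}F$, $w\in\partial F(z)$ and a splitting $P$ such that*

$$Qz\ge Qa,\qquad P^*w\ge P^*b.$$

*Proof.* Replacing $F$ by $F(\cdot+a)-\langle\cdot,b\rangle$, we may assume $a=0$ and $b=0$. Since $F$ has a continuous affine minorant, $f=F+C\|\cdot\|$ is bounded below for some $C\ge0$. Define

$$q(s,z)=\|(s-z)^+\|+\|(z-s^+)^+\|.$$

This function is continuous and convex in $z$, and $q(s,s)=0$. The identity $(z-s^+)^+=(z^+-s^+)^+$ shows that $q(s,z)\le q(s,t)+q(t,z)$.

For $s\in\operatorname{dom}F$, let

$$T(s)=\{z: f(z)+q(s,z)\le f(s)\}.$$

This set is closed and contains $s$, and $z\in T(s)$ implies $T(z)\subset T(s)$. Starting from any $z_1\in\operatorname{dom}F$, choose $z_{n+1}\in T(z_n)$ with

$$f(z_{n+1})\le\inf_{T(z_n)}f+1/n.$$

Then $\sum q(z_n,z_{n+1})\le f(z_1)-\inf f<\infty$. Hence the series

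$$e=\sum_n(z_n-z_{n+1})^+,\qquad e'=\sum_n(z_{n+1}^+-z_n^+)^+$$

converge in norm. The sequence

$$z_n+\sum_{k<n}(z_k-z_{k+1})^+$$

is increasing and bounded above by $z_1^++e'+e$. It converges by (A). Therefore $z_n$ converges to a point $\bar z$, which belongs to every $T(z_n)$.

If $z\in T(\bar z)$, then $z\in T(z_n)$, so

$$f(z)\ge f(z_{n+1})-1/n\ge f(\bar z)-1/n$$

for every $n$. Consequently no $z$ satisfies $f(z)+q(\bar z,z)<f(\bar z)$. With $\varphi=C\|\cdot\|+q(\bar z,\cdot)$, this says that

$$F(z)\ge F(\bar z)+\varphi(\bar z)-\varphi(z)\qquad\text{for all }z.$$

The sandwich theorem gives $w\in\partial F(\bar z)$ such that

$$\langle t,w\rangle\ge\varphi(\bar z)-\varphi(\bar z+t)\qquad\text{for all }t\in E. \tag{4.3}$$

If $0\le t\le\bar z^-$, then $|\bar z+t|\le|\bar z|$ and $q(\bar z,\bar z+t)=0$. Thus (4.3) gives $\langle t,w\rangle\ge0$. By homogeneity and continuity, $w$ is nonnegative on the positive elements of the closed ideal generated by $\bar z^-$. By (A), this ideal is the range of a splitting $P$. Then $P^*w\ge0$ and $Q\bar z=Q\bar z^+\ge0$. $\square$

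## 5. Programming theorems.

We first treat values and then solutions. Theorems 2 and 3 are proved together.

**THEOREM 1.** *Let $E$ have order continuous norm. For every closed proper convex $F$ on $E$, there is a splitting all of whose saddle-functions $K$ satisfy*

$$\alpha(K)=d,\qquad p^{**}\le\beta(K)\le p. \tag{5.1}$$

*Proof.* Apply Lemma 3 to $F$ on $E$, for which $\delta=d$, obtaining a vector $a$. Apply it also to $-G$ on $E^*$, for which $\delta=-p^{**}$, obtaining a vector $b$. Lemma 4 gives a splitting $P$, a point $z'\in\operatorname{dom}F$, and $w'\in\partial F(z')\subset\operatorname{dom}G$, such that

$$Qz'\ge Qa,\qquad P^*w'\ge P^*b.$$

For every $y\ge0$, the property of $a$ yields

$$\inf_{x\ge0}K(x,y)\le\inf_{x\ge0}\overline K(x,y)=\inf\{F(z)-\langle z,y\rangle: Qz\ge0\}\le d.$$

For every $x\ge0$, regarded as a functional on $E^*$, the property of $b$ yields

$$\sup_{y\ge0}K(x,y)\ge\sup_{y\ge0}\underline K(x,y)=\sup\{G(w)+\langle x,w\rangle: P^*w\ge0\}\ge p^{**}.$$

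Together with (2.3), these inequalities give (5.1). $\square$

**THEOREM 2.** *Let $E$ be reflexive. For every closed proper convex $F$ on $E$, there is a splitting such that, for each of its saddle-functions $K$,*

$$\alpha(K)=\sup(\mathrm{II}),\qquad\beta(K)=\inf(\mathrm I), \tag{5.2}$$

*and every solution of (III) is stable. If this one problem has a solution, then all four problems of every quartet have stable solutions, and*

$$\min(\mathrm I)=\max(\mathrm{II})=\operatorname{minimax}(\mathrm{III})=\operatorname{maximin}(\mathrm{IV}). \tag{5.3}$$

**THEOREM 3.** *Let $F$ be closed proper convex on a reflexive $E$. For each splitting $P$, including $0$ and $\mathrm{id}$, choose any saddle-function $K_P$. Then $p=d$ if and only if $\alpha(K_P)=\beta(K_P)$ for every $P$. Moreover, the following conditions are equivalent, and they imply (5.3) for every quartet.*

(a) *Problem (III) has a stable solution for some $P$.*

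(b) *Problem (III) has a solution for every $P$.*

(c) *Problem (III) has a stable solution for every $P$.*

(d) *A Kuhn–Tucker pair exists.*

*Proof.* By Lemma 2, (a) implies (d), and (d) implies (c), whatever saddle-functions are chosen. Condition (d) also gives $p=d$, and hence (5.3) by (2.3). Clearly (c) implies (b).

We now choose the splitting for Theorem 2. If $d<p$, take the splitting of Theorem 1. Since $p^{**}=p$, it satisfies (5.2), and its problem (III) has no solution.

If $d=p$, every splitting satisfies (5.2), by (2.3). Take $P=0$ if (I) has no solution, and $P=\mathrm{id}$ if (I) has a solution but (II) has none. If both have solutions, take $P=0$. In this last case, each solution of (I) forms a Kuhn–Tucker pair with a solution of (II), and is therefore stable.

In every case, then, (5.2) holds and the selected problem has no unstable solution. If it has a solution, (a) holds. This proves Theorem 2 and shows that (b) implies (a). The first assertion of Theorem 3 follows from (5.2) and (2.3). $\square$

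In $R^N$, the equivalence of (a), (c) and (d) is due to Rockafellar. The new condition (b) assumes neither stability nor any relation among the values of the different problems. When $p$ and $d$ are finite, Theorem 2 also gives the exact formula

$$p-d=\max_P\{\beta(K_P)-\alpha(K_P)\}.$$

In Euclidean $R^N$, one proximal step finds a suitable splitting. Let $\mathbf 1=(1,\dots,1)$, let $z'$ minimize $F(z)+\frac12\|z-2\cdot\mathbf 1\|^2$, and let $P$ project onto the coordinates where $z'_i<1$. Then $w'=2\cdot\mathbf 1-z'\in\partial F(z')$, with $Qz'\ge Q\mathbf 1$ and $Pw'\ge P\mathbf 1$. The vectors $a,b$ in the proof of Theorem 1 are at most $\mathbf 1$, so (5.2) holds. Also $(Qz',Pw')$ is a strictly positive point of the effective domain of $K$ [11, Lemma 3]. The relative interior of that domain therefore meets the orthant, which makes all solutions of (III) stable [11, Theorem 2].

## 6. Sharpness of the hypotheses.

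In this section, (III) is always formed with $K=\overline K$. We use the closed convex function

$$\gamma(s,t)=\begin{cases}-\min\{1,\sqrt{st}\}&\text{if }s\ge0,\ t\ge0,\\+\infty&\text{otherwise.}\end{cases}$$

It is nonincreasing in each argument. It is a variant of the function $e^{-\sqrt{st}}$ familiar from examples of duality gaps (cf. [12, §30]).

**LEMMA 5.** *Suppose $F\ge-1$ and $F(0)=0$, and let $P$ be a splitting.*

(i) *If $F(z)\ge0$ whenever $Qz\ge0$, then $(0,0)$ solves (III), and $p=0$.*

(ii) *If there are $\bar x\ge0$ in $QE$ and $v_n\in PE$ with $F(\bar x+v_n)=-1$ and $\|v_n^-\|\to0$, then $(\bar x,0)$ solves (III), and $d=-1$.*

*Proof.* In (i), we have $K(x,0)\ge0$ for $x\ge0$, and $K(0,y)\le F(0)=0$. Clearly $p=0$.

In (ii), we have $K(x,0)\ge-1$. For $y\ge0$, we have $K(\bar x,y)\le-1+\|y\|\,\|v_n^-\|$ for all $n$, and hence $K(\bar x,y)\le-1$. Thus $(\bar x,0)$ is a solution with value $-1$. Finally, $-1=G(0)\le d\le\alpha(K)=-1$. $\square$

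The next theorem shows that no splitting can be left out of condition (b) in $R^N$. In particular, the splitting in Theorem 2 cannot be fixed in advance.

**THEOREM 4.** *Let $N\ge1$ and $A\subset\{1,\dots,N\}$. There is a closed proper convex $F$ on $R^N$ with no Kuhn–Tucker pair, such that (III) has a solution for the projection onto every coordinate set $S\ne A$. If $A$ and its complement are nonempty, one can have $p=0$ and $d=-1$.*

*Proof.* Suppose first that $A$ and its complement are nonempty. Put

$$F(z)=\gamma\Big(\min_{i\in A}(-z_i),\ \sum_{j\notin A}z_j\Big).$$

This function is closed and convex. If $S$ omits an element of $A$, then $Qz\ge0$ makes the first argument of $\gamma$ nonpositive, so Lemma 5(i) applies. If $S$ contains $A$ and some $j\notin A$, then Lemma 5(ii) applies with

$$\bar x=0,\qquad v_n=n\mathbf 1_{\{j\}}-n^{-1}\mathbf 1_A.$$

Both cases occur, so $p=0$ and $d=-1$.

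If $A=\{1,\dots,N\}$, take $F(z)=\gamma(\min_i(-z_i),1)$. Lemma 5(i) applies to every $S\ne A$. The only feasible point of (I) is $0$, and $F$ has no subgradient there. Hence there is no Kuhn–Tucker pair.

If $A$ is empty, take $F(z)=\exp(-\sum z_i)$. Then (I) has no solution. For nonempty $S$ we have $K(x,0)=0$, and $K(0,y)\le0$ for $y\ge0$. Thus $(0,0)$ solves (III). $\square$

We next determine the lattices in which Theorem 1 holds.

**THEOREM 5.** *For a Banach lattice $E$, the following conditions are equivalent.*

(a) *The norm of $E$ is order continuous.*

(b) *Every closed proper convex $F$ on $E$ has a splitting all of whose saddle-functions satisfy (5.1).*

(c) *Whenever $F$ is closed proper convex and (III) has a solution for every splitting, $d=p^{**}$.*

*Proof.* Theorem 1 says that (a) implies (b). If (b) holds and the selected problem has a solution, then $p^{**}\le\beta(K)=\alpha(K)=d$. By (2.3), this proves (c).

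Suppose (a) fails. By (B), there are pairwise disjoint vectors $e_n$ and a vector $e$ with $0\le e_n\le e$ and $\|e_n\|=1$. Choose positive functionals $g_n$ of norm one with $g_n(e_n)=1$, and put

$$f_n(z)=\sup_k g_n(z\wedge ke_n)\qquad(z\ge0).$$

For $z,z'\ge0$,

$$(z+z')\wedge ke_n\le z\wedge ke_n+z'\wedge ke_n\le(z+z')\wedge2ke_n.$$

Thus $f_n$ is additive on the positive cone, and it extends to a linear functional with $0\le f_n\le g_n$. We have $f_n(e_n)=1$, and $f_n(e_m)=0$ for $m\ne n$.

Let $\mu$ be a weak\* cluster point of $(f_n)$, and let $\nu=\sum2^{-n}f_n$. Both functionals are positive. Also $\mu(e)\ge1$, while $\mu(e_m)=0$ for every $m$. Define

$$F(z)=\gamma(-\mu(z),\nu(z)).$$

Consider any splitting $P$. If $\mu\circ P=0$, then $Qz\ge0$ implies $\mu(z)\ge0$, so Lemma 5(i) applies.

Otherwise there is an $h\ge0$ in $PE$ with $\mu(h)=1$. Then $f_m(h)>0$ for some $m$. For large $k$, the vector $h'=h\wedge ke_m$ lies in $PE$ and satisfies $f_m(h')=g_m(h')>0$. Hence $\nu(h')>0$, whereas $\mu(h')=0$. Put

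$$v_n=t_nh'-h/n,$$

with $t_n>0$ so large that $\nu(v_n)\ge n$. Then $\mu(v_n)=-1/n$, $F(v_n)=-1$ and $v_n^-\le h/n$. Lemma 5(ii) applies with $\bar x=0$.

Thus (III) has a solution for every splitting. The second case occurs for $P=\mathrm{id}$, so $d=-1$. On the other hand, for $\tau>0$ the inequality $\sqrt{st}\le\tau s+t/(4\tau)$ gives $G(\tau\mu-\nu/(4\tau))\ge0$. For $z\ge0$ in $E^{**}$, it follows that

$$F^{**}(z)\ge-\langle z,\nu\rangle/(4\tau).$$

Letting $\tau\to\infty$ gives $p^{**}\ge0$. Hence (c) fails. $\square$

Finally, order continuity alone does not allow $p^{**}$ to be replaced by $p$.

**THEOREM 6.** *There are a Banach lattice with order continuous norm and a closed proper convex $F$ on it such that (III) has a solution for every splitting, although $p=0$ and $d=-1$.*

*Proof.* Let $\Gamma$ be the set of nonnegative elements of $L^2[0,1]$, and let

$$E=R\times L^2[0,1]\times\ell^1(\Gamma),$$

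with the sum norm. This norm is order continuous. For $z=(-\theta,\xi,\lambda)$, put $F(z)=-\sum_g\lambda_g$ if

$$\theta\ge0,\qquad\xi\ge-\theta,\qquad\int\xi\le-\theta^2,\qquad\lambda\ge0,\qquad\sum_g\lambda_g\le1,$$

$$\lambda_g^2\le\theta\int g\,(\xi+\theta)\qquad\text{for all }g\in\Gamma,$$

and put $F(z)=+\infty$ otherwise. These constraints define a closed convex set, because $\{(l,s,t):s,t\ge0,\ l^2\le st\}$ is closed and convex. Also $F\ge-1$ and $F(0)=0$.

A splitting $P$ acts separately on the three factors. On $L^2$ it multiplies by the indicator of a set $S$, whose measure we denote by $\sigma$. Suppose that $P$ vanishes on the first factor, or that $\sigma=0$. Then $Qz\ge0$ and $z\in\operatorname{dom}F$ force $\theta=0$, and hence $\lambda=0$. Lemma 5(i) applies.

In the remaining case, choose $g\in\Gamma$ essentially unbounded on $S$, and let $\lambda$ be the unit vector at $g$. For $0<\theta<\sigma$, the set

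$$T=S\cap\{g\ge\theta^{-2}(\sigma-\theta)^{-1}\}$$

has positive measure $|T|$. Put

$$\xi_\theta=-\theta\mathbf 1_S+\theta(\sigma-\theta)|T|^{-1}\mathbf 1_T,\qquad z_\theta=(-\theta,\xi_\theta,\lambda).$$

Then $\xi_\theta\ge-\theta$, $\int\xi_\theta=-\theta^2$ and $\theta\int g(\xi_\theta+\theta)\ge1$. Thus $F(z_\theta)=-1$. The vector $Qz_\theta=Q(0,0,\lambda)\ge0$ is independent of $\theta$, and $\|(Pz_\theta)^-\|\le2\theta$. Lemma 5(ii) applies along any sequence $\theta\to0$. Both cases occur, so $p=0$ and $d=-1$. $\square$

The lattice in Theorem 6 is not separable. We have not determined which nonreflexive lattices admit, for every $F$, a splitting satisfying (5.2).

## REFERENCES

1. J. M. Borwein, R. S. Burachik and L. Yao, *Conditions for zero duality gap in convex programming*, arXiv:1211.4953.
2. R. I. Boţ and E. R. Csetnek, *Regularity conditions via generalized interiority notions in convex optimization: new achievements and their relation to some classical statements*, arXiv:0906.0453.
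3. S. Cobzaş, *Ekeland, Takahashi and Caristi principles in quasi-pseudometric spaces*, arXiv:1902.09743.
4. R. Correa, A. Hantoute and M. A. López, *Relaxation in infinite convex programming under Slater-type regularity conditions*, arXiv:2602.05457.
5. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.
6. L. McLinden, *An extension of Fenchel's duality theorem to saddle functions and dual minimax problems*, Pacific J. Math. **50** (1974), 135–158.
7. L. McLinden, *Conjugacy correspondences: a unified view*, Trans. Amer. Math. Soc. **203** (1975), 257–274.
8. P. Meyer-Nieberg, *Banach Lattices*, Springer, Berlin, 1991.
9. J. J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France **93** (1965), 273–299.
10. W. Oettli and M. Théra, *Equivalents of Ekeland's principle*, Bull. Austral. Math. Soc. **48** (1993), 385–392.
11. R. T. Rockafellar, *A general correspondence between dual minimax problems and convex programs*, Pacific J. Math. **25** (1968), 597–611.
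12. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
13. R. T. Rockafellar, *Conjugate Duality and Optimization*, SIAM, Philadelphia, 1974.
14. T. Tsuchiya, B. F. Lourenço, M. Muramatsu and T. Okuno, *Closing duality gaps of SDPs through perturbation*, arXiv:2304.04433.
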